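\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hJ}{\hat{J}}

\title{A Short Proof of the Fixed-Confidence to Fixed-Budget Reduction\\
in Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-arm identification is studied either at a fixed confidence (FC) or under a
fixed budget (FB). \citet{fc2fb} introduced FC2FB, which converts an FC algorithm
into an FB algorithm at a logarithmic cost. We give a short proof of its error
bound, with the original constants. The proof rounds the desired error exponent
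up to a power of two and checks that the corresponding stage has enough samples.
The original argument uses an inequality that does not follow from the stated
hypotheses, and we show that the theorem as printed is false. Our proof covers
both repairs. It gives the bound for FC2FB under a slightly weaker, essentially
sharp form of that inequality. It also gives the bound under exactly the printed
hypotheses when the stages of FC2FB are merged in pairs.
\end{abstract}

\section{Introduction}

In best-arm identification (BAI), a learner samples from $K$ unknown reward
distributions and tries to name the one with the largest mean. In the
fixed-confidence setting (FC) \citep{evendar}, the error probability is
prescribed and the learner tries to stop early. In the fixed-budget setting (FB)
\citep{audibert}, the number of samples is prescribed and the learner tries to
err rarely.

The main theorem of \citet[Theorem~3.2]{fc2fb} connects the two. Their meta
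algorithm FC2FB receives an FC algorithm that needs $A\ln(1/\delta)+C$ samples.
Without knowing $A$ or $C$, it attains error probability
$\exp(-\Omega(B/(A\log B)))$ for large budgets $B$. Their proof starts from the
budget. It defines the first stage that the budget can afford, shows in a
separate lemma that this stage exists, and then estimates its confidence level.
This suggests a question:
\begin{center}
\emph{Can the error bound be proved without locating that stage?}
\end{center}

It can, by starting from the bound. Rounding the claimed exponent up to a power
of two names a stage directly, and one inequality shows that this stage is
affordable. Section~\ref{sec:main} gives the whole proof, which uses no lemma and
no outside result.

One qualification is unavoidable: the printed theorem is false when $C$ is large
relative to $A$ (Section~\ref{sec:counter}). Its proof uses $B\ge 2R(C+1)$, where
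$R$ is the number of stages, and the hypotheses do not imply this. We prove the
printed bound, with all constants unchanged,
\begin{itemize}
\item for FC2FB itself whenever $B\ge 2RC$, which includes every case that the
original argument covers; and
\item under the printed hypotheses alone, for FC2FB with its stages merged in
pairs.
\end{itemize}
The second item establishes the reduction at the full strength originally
claimed. The algorithm FC2FB and the concluding union bound are due to
\citet{fc2fb}. What we simplify is the deterministic analysis, which makes up
most of their proof. Appendix~\ref{app:related} discusses related work.

\section{Preliminaries}

\textbf{The structured best-arm identification problem.}
There are $K$ arms, and each pull of arm $i$ returns an independent sample from
$\nu_i$. The instance $(\nu_1,\dots,\nu_K)$ lies in an arbitrary known model
class. One arm has the strictly largest mean. The analysis calls it arm $1$, and
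$\hJ$ denotes the learner's output.

\medskip\noindent\textbf{The fixed-budget setting (FB).}
The learner makes at most $B$ pulls and is judged by $\PP(\hJ\ne1)$.

\medskip\noindent\textbf{The fixed-confidence setting (FC).}
On input $\delta\in(0,1)$, the algorithm $\cA(\delta)$ stops after a random
number $\tau\le\infty$ of pulls. It is \emph{$\delta$-correct} if
\begin{equation}\label{eq:correct}
\PP(\hJ\neq1,\ \tau<\infty)\le\delta,
\end{equation}
and it has \emph{sample complexity} $T^*_\delta$ if
\begin{equation}\label{eq:time}
\PP(\tau>T^*_\delta)\le\delta .
\end{equation}
To run it \emph{with limit $t$} means to abort it if it has not stopped after
$\lfloor t\rfloor$ pulls. As $\tau$ is an integer or infinite, this happens
exactly when $\tau>t$.

\section{From Fixed Confidence to Fixed Budget by Rounding}\label{sec:main}

\begin{definition}[Strong FC algorithm; \citealp{fc2fb}]
An FC algorithm is \emph{strong} if, for all $\delta\in(0,1)$, it satisfies
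\eqref{eq:correct} and \eqref{eq:time} with $T^*_\delta=A\ln(1/\delta)+C$. The
constants $A$ and $C$ may depend on the instance but not on $\delta$.
\end{definition}

Condition \eqref{eq:time} forces $T^*_\delta\ge0$ for every $\delta$, so
$A,C\ge0$.

\paragraph{The FC2FB algorithm.}
Algorithm~\ref{alg} is the reduction of \citet{fc2fb}. It tries the most
demanding confidence level first and accepts the first answer it receives. We
call $L_r$ the \emph{exponent} of stage $r$.

\begin{algorithm}[h]
\caption{FC2FB \citep{fc2fb}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} budget $B$, FC algorithm $\cA$, base failure rate
$\delta_0$, parameter $Q\in(0,B/2]$
\STATE $R:=\lfloor\log_2(B/Q)\rfloor$
\FOR{$r=1,\dots,R$}
\STATE Run $\cA(\delta_0^{L_r})$ on fresh samples with limit $B/R$, where
$L_r:=2^{R-r}$.
\STATE If the run is not aborted, \textbf{return} its output.
\ENDFOR
\STATE \textbf{return} an arbitrary arm.
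\end{algorithmic}
\end{algorithm}

\paragraph{Paired FC2FB.}
This variant skips each even stage and gives its samples to the stage before it.
Thus every odd stage $r<R$ has limit $2B/R$, and stage $R$, if odd, keeps limit
$B/R$. The limits still sum to $B$.

\begin{theorem}[Error probability bound]\label{thm}
Let $\cA$ be a strong FC algorithm, $0<\delta_0\le1/2$ and $0<Q\le B/2$. Suppose
that
\begin{equation}\label{eq:budget}
B\ge 2Z\ln\frac{2Z}{Q},\qquad\text{where } Z:=A\ln\frac1{\delta_0}+C+1 .
\end{equation}
Then the bound
\begin{equation}\label{eq:bound}
\PP(\hJ\ne1)\le
3\exp\left(-\frac{B}{\frac{4Q}{\ln(1/\delta_0)}+4A\log_2\frac BQ}\right)
\end{equation}
holds
\begin{enumerate}
\item[(i)] for FC2FB, provided that $B\ge2RC$;
\item[(ii)] for paired FC2FB, with no further condition.
\end{enumerate}
\end{theorem}

\begin{proof}
Put
\[
a:=A\ln\frac1{\delta_0},\qquad \lambda:=\log_2\frac BQ,\qquad
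u:=\frac BR,\qquad y:=\frac{B}{4Q+4a\lambda}.
\]
The right side of \eqref{eq:bound} is $3\delta_0^{\,y}$. We look for a stage $s$
with $L_s\ge y$ whose sample complexity $aL_s+C$ is within its limit.

\medskip\noindent\emph{The budget.} By \eqref{eq:budget} and $\ln x\le x/e$,
\begin{equation}\label{eq:oneline}
Z\ln\frac BQ=Z\ln\frac{2Z}Q+Z\ln\frac B{2Z}\le\frac B2+\frac B{2e}<B\ln2 .
\end{equation}
Hence $a+C<Z<B/\lambda\le u$.

\medskip\noindent\emph{Rounding.} Let $L$ be the smallest of $1,2,4,\dots$ that
is at least $y$. Since $y\le2^{\lambda-2}<2^{R-1}$, we have $L=L_r$ for some
$r\in\{1,\dots,R\}$. Since $L\le\max\{1,2y\}$ and $ay\le u/4$,
\begin{equation}\label{eq:round}
aL\le\max\{a,\ u/2\}.
\end{equation}
In (i) we have $C\le u/2$, so $aL+C\le u$ and $s=r$ works. In (ii), let $s$ be
whichever of $r$ and $r-1$ is odd. Then $L_s\in\{L,2L\}$, so
$aL_s+C\le\max\{2a,u\}+C\le2u$. This is the limit of stage $s$ unless $s=R$, and
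stage $R$ needs only $a+C\le u$.

\medskip\noindent\emph{The union bound.} Draw an uninterrupted run for every
stage in advance. The output can be wrong only if run $s$ exceeds its limit, or
if run $s$ or an earlier run stops with a wrong arm. The exponents of these runs
are distinct integers that are at least $L_s$. By \eqref{eq:time},
\eqref{eq:correct} and $\delta_0\le1/2$,
\[
\PP(\hJ\ne1)\le\delta_0^{L_s}+\sum_{j\ge L_s}\delta_0^{\,j}
\le3\delta_0^{L_s}\le3\delta_0^{\,y}. \qedhere
\]
\end{proof}

\paragraph{Comparison with the original proof.}
\citet[Appendix~B and Lemma~K.1]{fc2fb} introduce the first affordable stage
$r^*$ and prove $r^*\le R$ by contraposition, through a chain of fifteen
implications. They then bound $2^{R-r^*}$ from below, separately for $r^*=1$ and
$r^*>1$, carry the floors through both estimates, and merge the two into the
exponent of \eqref{eq:bound}. Here there is no threshold stage whose existence or
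position must be established. The stage is chosen to have the right error
probability, and \eqref{eq:oneline} and \eqref{eq:round} replace all of those
estimates.

\section{The Role of the Additive Constant}\label{sec:counter}

Theorem~3.2 of \citet{fc2fb} is Theorem~\ref{thm}(i) without the proviso
$B\ge2RC$. The last step of their Lemma~K.1 infers $B\ge2R(C+1)$ on the grounds
that $A\ln(1/\delta_0)$ usually exceeds $C+1$, which is not among the hypotheses.
When it does exceed $C+1$, our proviso is automatic, because \eqref{eq:oneline}
gives $2C\le a+C<B/R$. In general the proviso cannot be dropped, and its factor
$2$ cannot be lowered.

\begin{proposition}[Necessity of the proviso]\label{prop}
Let $\delta_0=1/2$ and $A=1/\ln2$. In each of the following situations there are
a strong FC algorithm and a two-armed instance for which $Q\le B/2$ and
\eqref{eq:budget} hold, but FC2FB violates \eqref{eq:bound}.
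\begin{enumerate}
\item[(a)] $C=94$, $Q=1$ and $B=1024$. Here the error probability is $2^{-8}$,
while the right side of \eqref{eq:bound} is below $2^{-21}$.
\item[(b)] $B=2R(C-8)$, for arbitrarily large $C$ and suitable $B$ and $Q$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:counter} verifies these examples. The defect affects only a
numerical constant, so the conclusion that FB is no harder than FC up to
logarithmic factors also stands for the original algorithm.

\begin{remark}\label{rem}
Without the proviso, FC2FB satisfies \eqref{eq:bound} with $200A$ in place of
$4A$. Indeed, $\frac12+\frac1{2e}<0.99\ln2$, so \eqref{eq:oneline} gives
$a+C<0.99u$. For $y:=B/(4Q+200a\lambda)$, inequality \eqref{eq:round} becomes
$aL\le\max\{a,u/100\}$. Hence $aL+C\le u$, and the union bound applies with
$s=r$.
\end{remark}

\section{Conclusion}

The FC2FB bound follows from one logarithmic inequality, one rounding and one
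union bound. The same steps show which condition the original schedule needs,
and that pairing its stages removes the condition. We have not determined the
best constant for the unmodified algorithm in Remark~\ref{rem}.

\appendix

\section{Related Work}\label{app:related}

The closest work is \citet{fc2fb}, and we know of no other proof of their
theorem. The algorithm, the hypothesis \eqref{eq:budget}, the bound
\eqref{eq:bound}, and the division of the error into one timeout and a geometric
sum of wrong answers are all theirs. Splitting the logarithm as in
\eqref{eq:oneline} is a standard device, and it also occurs inside their
Lemma~K.1, together with $\ln x\le x-1$. That lemma bounds $R$ by $\ln(B/Q)$,
although $R$ is defined in base two. Applying the split directly, with
$\ln x\le x/e$, gives the base-two inequality that is needed. Our contributions
are this step, the choice of the stage by rounding, the paired schedule and the
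counterexamples.

Aborting and restarting an algorithm whose running time is unknown, at a
logarithmic cost, goes back to \citet{luby}. For a known sample complexity,
\citet[Lemma~7]{wang} obtain an FB algorithm by truncating an FC algorithm.
\citet{gabillon} treat both settings with one sampling rule, whose FB version
takes the instance complexity as input.

On the negative side, \citet{carpentier} show that FB can cost a logarithmic
factor more than FC. \citet{degenne} and \citet{goldberger} show, in several
standard models, that no FB algorithm attains the best error exponent on all
instances. None of these results is used in our proofs.

\section{Proof of Proposition~\ref{prop}}\label{app:counter}

Take two arms, left and right. One pays $\mathrm{Bernoulli}(1/2)$ rewards and the
other always pays $0$. The model class consists of the two possible assignments.

For an integer $C\ge1$, define $\cA(\delta)$ as follows. It pulls the left arm
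$C-1$ times and ignores the rewards. It then pulls the left arm
$n=\lceil\log_2(1/\delta)\rceil$ more times. It outputs left if one of these $n$
rewards is $1$, and right otherwise. This algorithm errs with probability
$2^{-n}\le\delta$ if the left arm is best, and never errs otherwise. It always
stops after $C-1+n\le\log_2(1/\delta)+C$ pulls. So it is strong, with constants
$A=1/\ln2$ and $C$.

Let the left arm be best and let $\delta_0=1/2$. In the notation of the proof of
Theorem~\ref{thm}, we have $a=1$ and $Z=C+2$, and the right side of
\eqref{eq:bound} is $3\cdot2^{-y}$. A stage with exponent $L$ needs exactly
$C-1+L$ pulls. Hence FC2FB errs with probability exactly $2^{-L}$, where $L$ is
the largest exponent with $C-1+L\le B/R$.

\medskip\noindent(a) Condition \eqref{eq:budget} holds because
$192\ln192<192\cdot5.3<1024$. We have $R=10$, and the largest exponent with
$93+L\le102.4$ is $L=8$. On the other hand $y=1024/44>23$, so
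$3\cdot2^{-y}<2^{-21}$.

\medskip\noindent(b) Let $M\ge16$ be a power of two, and set
\[
C=2M+14,\qquad B=M(4M+12),\qquad Q=2^{-M}B .
\]
Then $R=\lambda=M$ and $B=2R(C-8)$. Since $2Z=4M+32\le B$,
\[
2Z\ln\frac{2Z}{Q}\le(4M+32)\,M\ln2\le M(4M+12)=B,
\]
so \eqref{eq:budget} holds. The largest exponent with $2M+13+L\le4M+12$ is $L=M$,
so the error probability is $2^{-M}$. Finally,
$Q/M=(4M+12)2^{-M}\le1/(M+2)$ for $M\ge16$, and therefore
\[
y=\frac{M+3}{1+Q/M}\ge M+2,\qquad
3\cdot2^{-y}\le\tfrac34\cdot2^{-M}<2^{-M}.
\]
Thus \eqref{eq:bound} fails in both situations. \qed

\end{document}
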